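# When Is the Semidefinite Lower Bound of a Quadratic Two-Phase Optimal Design Problem Attained by a Single Design?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For mixtures of two anisotropic conductors and a cost quadratic in the gradient, Fidalgo Prieto and Pedregal bound the relaxed integrand by a semidefinite program. We ask when one design, rather than a sequence, attains the value of that program. We assume that the matrices are symmetric, that the conductivities have an invertible difference, and that the two cost–conductivity pencils are positive definite at a common parameter. This covers elliptic state laws, and non-elliptic ones with positive definite costs. Consider the states at which the bound is finite and which are not those of first-order laminates, and let $K_0,K_1$ be the kernels of the pencils at the optimal multiplier. We give a necessary and sufficient condition for attainment, with affine boundary data, in every Lipschitz domain of $\mathbb R^N$. For almost every such state it reads $\dim K_0+\dim K_1\ge N$ and $\dim(K_0+K_1)\ge N-1$. For almost every such state, a periodic or ergodic design attains the bound if and only if $K_0\cap K_1\neq\{0\}$ or $K_0+K_1=\mathbb R^N$. The key obstruction is a rigidity theorem: an ergodic mixture of two elliptic conductors whose fields lie in two skew affine subspaces is a simple laminate.

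*Mathematics Subject Classification:* 49J45, 74Q20, 35R70.

## 1. Introduction

Two conductors are to share a bounded Lipschitz domain $\Omega\subset\mathbb R^N$, $N\ge2$. Phase $j\in\{0,1\}$ has conductivity $L_j$ and cost matrix $Q_j$. All four matrices are symmetric, and $L_1-L_0$ is invertible. Let $\chi=\chi_1$ be the characteristic function of phase 1, and put $\chi_0=1-\chi$. The optimal design problem is

$$
(\mathcal P)\quad
\begin{cases}
\text{Minimize} & \displaystyle\int_\Omega \sum_j\chi_j\,\nabla u\cdot Q_j\nabla u\,dx\\[2mm]
\text{subject to} & \operatorname{div}\big[(\chi_0L_0+\chi_1L_1)\nabla u\big]=0\ \text{ in }\Omega,\\
& u=u_0\text{ on }\partial\Omega,\qquad \int_\Omega\chi\,dx=t|\Omega|.
\end{cases}
$$

Fidalgo Prieto and Pedregal [10] bound its relaxed integrand from below by a semidefinite program, and discuss whether laminates reach the bound. A laminate of second order is only a limit of designs. We ask a different question: *which optimal points, and more generally which feasible points, of their program come from an actual design?*

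Fix a *state* $(t,\lambda,\rho)\in(0,1)\times\mathbb R^N\times\mathbb R^N$, and put $t_1=t$, $t_0=1-t$. A *design* with this state is a characteristic function $\chi$ together with a square integrable field $E$, such that the flux $V=(\chi_0L_0+\chi_1L_1)E$ is divergence-free and

$$\langle\chi\rangle=t,\qquad\langle E\rangle=\lambda,\qquad\langle V\rangle=\rho .$$

We use three settings.

- *In $\Omega$:* $E=\nabla u$ with $u=\lambda\cdot x$ on $\partial\Omega$, and $\langle\cdot\rangle$ is the mean over $\Omega$.
- *Periodic:* $\chi$ and $E$ are periodic for some lattice, $E$ is curl-free, and $\langle\cdot\rangle$ is the cell average.
- *Ergodic:* $(\chi,E)$ is a stationary ergodic random field, $E$ is curl-free, and $\langle\cdot\rangle$ is the expectation. This includes the periodic setting.

The state determines the averages $\lambda_j$ of $E$ over the two phases, through $\lambda=\sum t_j\lambda_j$ and $\rho=\sum t_jL_j\lambda_j$. Put

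$$d=\lambda_1-\lambda_0,\qquad b=L_1\lambda_1-L_0\lambda_0,\qquad \sigma=\lambda\cdot\rho-\sum_jt_j\,\lambda_j\cdot L_j\lambda_j=-t_0t_1\,d\cdot b .$$

For fixed $t$, the map $(\lambda,\rho)\mapsto(d,b)$ is a linear bijection. The covariances $X_j=t_j^{-1}\langle\chi_j(E-\lambda_j)\otimes(E-\lambda_j)\rangle$ of every design satisfy

$$X_j\ge0,\qquad \sum_jt_j\operatorname{tr}(L_jX_j)=\sigma, \tag{1}$$

and its mean cost is

$$\sum_jt_j\big(\lambda_j\cdot Q_j\lambda_j+\operatorname{tr}(Q_jX_j)\big). \tag{2}$$

The program of [10] minimizes (2) subject to (1). We denote its value by $LB(t,\lambda,\rho)$.

Our hypothesis on the cost is

$$\text{there is }\gamma_0\in\mathbb R\text{ such that }Q_0-\gamma_0L_0>0\text{ and }Q_1-\gamma_0L_1>0. \tag{D}$$

It holds if both $L_j$ are positive definite, and also if both $Q_j$ are. When $\sigma=0$, a first-order laminate attains $LB$. Changing the signs of $L_0,L_1,\rho$ changes the sign of $\sigma$ and nothing else of substance. So we may suppose that $\sigma>0$ and that (1) is feasible. Define

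$$\bar\gamma=\max\{\gamma: Q_j-\gamma L_j\ge0,\ j=0,1\},\qquad K_j=\ker(Q_j-\bar\gamma L_j),\qquad m=\dim K_0+\dim K_1 .$$

Then $LB=\bar\gamma\sigma+\sum t_j\lambda_j\cdot Q_j\lambda_j$. For positive definite $L_j$ this is the formula in [10]. Otherwise the eigenvalue selected there may be smaller than $\bar\gamma$, and we always mean the value of the program.

Theorems 1.1–1.3 assume (D), $\sigma>0$, and feasibility of (1). "Domain" means bounded Lipschitz domain, and $q(\xi,\eta)=\xi\cdot\eta$ is regarded as a quadratic form on $\mathbb R^N\times\mathbb R^N$.

**Theorem 1.1.** *The bound $LB$ is attained in every domain if and only if the following three conditions hold.*

- *(i) $K_0+K_1+\mathbb Rd=\mathbb R^N$.*
- *(ii) $m\ge N$; and $m\ge N+1$ in case $\lambda_0\in K_0$ and $\lambda_1\in K_1$.*
- *(iii) If $N=2$ and $K_j=\mathbb Rk_j$ are both lines, then $q$ is nondegenerate on the span of $(k_0,L_0k_0)$, $(k_1,L_1k_1)$, $(d,b)$.*

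*The potential $u$ may then be taken Lipschitz. For almost every state with $\sigma>0$, the conditions reduce to $m\ge N$ and $\dim(K_0+K_1)\ge N-1$.*

**Theorem 1.2.** *(a) If $K_0\cap K_1=\{0\}$ and $d\notin K_0+K_1$, no ergodic design attains $LB$.*

*(b) If $K_0\cap K_1\ne\{0\}$ or $K_0+K_1=\mathbb R^N$, a periodic design attains $LB$ whenever $(d,b)$ lies outside a certain proper algebraic subset of $\mathbb R^{2N}$.*

*For almost every state with $\sigma>0$, the hypothesis of (b) is therefore necessary and sufficient for attainment, by periodic and by ergodic designs alike.*

When one kernel is trivial, no state and no domain is exceptional.

**Theorem 1.3.** *Let $K_0=\{0\}$.*

*(a) If $Q_1=\bar\gamma L_1$, then $LB$ is attained in every domain. Otherwise it is attained in none.*

*(b) If $d\in K_1$ and $\dim K_1\ge2$, a periodic design attains $LB$. Otherwise no ergodic design does.*

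The integer $m$ is the multiplicity of the top eigenvalue of $\operatorname{diag}(L_0,L_1)$ relative to $\operatorname{diag}(Q_0-\gamma_0L_0,Q_1-\gamma_0L_1)$. So $m=1$ for an open dense set of the materials under consideration. For those materials, no design of any of the three kinds attains the bound at any state with $\sigma>0$.

The same arguments describe field fluctuations without reference to a cost.

**Theorem 1.4.** *Let $L_0,L_1$ be positive definite, let $(X_0,X_1)$ satisfy (1), and let $K_j$ now be the range of $X_j$.*

*(a) Suppose that $K_0\cap K_1=\{0\}$ and $d\notin K_0+K_1$. If an ergodic design has covariances $X_0,X_1$, then $X_0=X_1=0$ and $\chi$ depends only on $d\cdot x$.*

*(b) Suppose that $\sigma>0$. Every domain carries a design with covariances exactly $X_0,X_1$ if and only if (i)–(iii) hold. In particular, every positive definite solution of (1) is realized.*

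The hypothesis of (a) says that the affine subspaces $\lambda_j+K_j$ are *skew*: they have no common point and no common direction. For two points, the conclusion is the two-gradient theorem of Ball and James [5].

The relaxation of gradient-dependent costs, and the laminates that realize it, are studied in [6, 7, 8, 11]. The three-point laminates used below are of that familiar kind. We claim no novelty for them, or for the exactness of the relaxed value.

The classical attaining geometries are coated spheres and ellipsoids, Vigdergauz's inclusions (see [14]), and the periodic E-inclusions of Liu, James and Leo [13]. For two phases they have a uniform field in one phase, and they essentially contain the existence statements of Theorem 1.3. They do not suffice for Theorem 1.1: in Section 7 we give a problem that has optimal designs, none of which has a uniform field in either phase. Attainment with affine data has been characterized for the Kohn–Strang functional in [2, 9], and studied for double-well energies in [3]. Allaire and Aubry [1] proved non-attainment by periodic structures in a problem of plane elasticity. These works concern energies or compliance, whereas here the cost is independent of the state law.

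Our construction is a convex integration in the manner of Müller and Šverák [15]; see [4, 16] for its use in planar two-phase conductivity. The rigidity proof starts from the null-form identity known for wave equations. The new step uses that identity to show that the quadrics containing the spectrum of $E$ are invariant under a linear flow.

Section 2 turns attainment into a differential inclusion, and Section 3 solves it. Sections 4 and 5 give the obstructions for ergodic designs and for domains. The theorems are assembled in Section 6. Section 7 returns to $(\mathcal P)$ and lists what is left open.

## 2. Reformulation in terms of two affine subspaces

In each setting $\langle(E-\lambda)\cdot V\rangle=0$. Expanding $\langle E\cdot V\rangle$ phase by phase gives (1).

Assume (D). If $\sigma=0$, then $\sum t_j\operatorname{tr}(Q_jX_j)=\sum t_j\operatorname{tr}((Q_j-\gamma_0L_j)X_j)$, so $X_0=X_1=0$ is the only optimal pair. It is realized by periodic layers whose normal is orthogonal to $b$ and, if $d\neq0$, parallel to $d$.

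Now let $\sigma>0$. Feasibility of (1) means that some $L_j$ has a positive eigenvalue. Hence $\gamma_0<\bar\gamma<\infty$ and $m\ge1$. On $K_j$ we have $(\bar\gamma-\gamma_0)L_j=Q_j-\gamma_0L_j$, so $L_j$ is positive definite on $K_j$. Under (1), the cost (2) equals

$$\bar\gamma\sigma+\sum_jt_j\,\lambda_j\cdot Q_j\lambda_j+\sum_jt_j\operatorname{tr}\big((Q_j-\bar\gamma L_j)X_j\big).$$

The last sum is nonnegative. It vanishes exactly when the range of each $X_j$ lies in $K_j$, and this is compatible with (1). This proves the formula for $LB$. It also shows that a design attains $LB$ if and only if

$$E\in\lambda_j+K_j\quad\text{a.e. in phase }j,\qquad j=0,1. \tag{3}$$

In the rest of this section and in Sections 3–5, $K_0,K_1$ are *any* subspaces such that $L_j$ is positive definite on $K_j$. A design satisfying (3) is called a *$K$-design*. Except in Proposition 4.2, we assume that $m\geq 1$ and $\sigma>0$, that is, $d\cdot b<0$. Put

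$$\hat K_j=\{(k,L_jk):k\in K_j\},\qquad S=\hat K_0+\hat K_1+\mathbb R(d,b),\qquad H=K_0+K_1+\mathbb Rd .$$

For a $K$-design, the fields $p_j=\chi_j(E-\lambda_j)$ take values in $K_j$, and

$$E-\lambda=(\chi-t)d+p_0+p_1,\qquad V-\rho=(\chi-t)b+L_0p_0+L_1p_1. \tag{4}$$

Thus $(E-\lambda,V-\rho)$ takes values in $S$. The form $q$ is positive definite on each $\hat K_j$ and negative at $(d,b)$. Two properties of $S$ matter:

- **(F1)** $S$ contains a vector $(0,c)$ with $c$ not orthogonal to $H$.
- **(F2)** The restriction of $q$ to $S$ has rank at least 3.

**Lemma 2.1.** *(a) Suppose (i) holds. Then (ii), the inequality $\dim S>N$, and (F1) are equivalent. If they hold, (iii) is equivalent to (F2).*

*(b) If $m\geq2$, then (F2) holds for all $(d,b)$ outside a proper algebraic set.*

*Proof.* (a) The graphs of $L_0$ and $L_1$ are complementary in $\mathbb R^{2N}$, and $(d,b)=(\lambda_1,L_1\lambda_1)-(\lambda_0,L_0\lambda_0)$. So $\dim S=m$ if $\lambda_j\in K_j$ for both $j$, and $\dim S=m+1$ otherwise. Since $S$ projects onto $H=\mathbb R^N$, the first equivalences follow.

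If some $K_j$ has dimension at least 2, then $q|_S$ has two positive directions and a negative one, so (F2) holds. Otherwise (ii) forces $N=2$, both $K_j$ to be lines, and $\dim S=3$. In that case (F2) is (iii).

(b) Choose nonzero $q$-orthogonal vectors $v_1,v_2\in\hat K_0+\hat K_1$ with $q(v_1)>0$. The $q$-orthogonal complement of $v_1$ in $\mathbb R^{2N}$ is nondegenerate and has dimension at least 3. It therefore contains a nondegenerate plane through $v_2$. So the Gram determinant of $v_1,v_2,(d,b)$ is a nonzero polynomial in $(d,b)$. ∎

## 3. Construction of exact designs

**Proposition 3.1.** *Assume (F1) and (F2). Let $(X_0,X_1)$ satisfy (1) and have ranges exactly $K_0,K_1$. Then some periodic design with bounded field has these covariances. If $H=\mathbb R^N$, every domain carries such a design with Lipschitz potential.*

We work in $Z=\mathbb R\times K_0\times K_1$, with points $z=(\theta,p_0,p_1)$. Let $P$ be the orthogonal projection onto $H$, and define $\mathsf G,\mathsf F:Z\to H$ by

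$$\mathsf Gz=\theta d+p_0+p_1,\qquad \mathsf Fz=P(\theta b+L_0p_0+L_1p_1).$$

The map $\mathsf G$ is onto. The form $q(z):=\mathsf Gz\cdot\mathsf Fz$ is the pull-back of $q|_S$, so it is indefinite and has rank at least 3. By (F1), there is $z_*$ with $\mathsf Gz_*=0$ and $c:=\mathsf Fz_*\ne0$. Put

$$Z_0=\{0\}\times K_0\times\{0\},\qquad Z_1=\{1\}\times\{0\}\times K_1,\qquad\bar z=(t,0,0).$$

Let $Y$ be an open unit cube in $H$. A *perturbation* is a field $\zeta\in C_c^\infty(Y;Z)$ of mean zero such that $\operatorname{div}\mathsf F\zeta=0$ and $\mathsf G\zeta$ is the gradient of a function in $C_c^\infty(Y)$. Sums of perturbations are perturbations, and so are rescaled copies placed in subcubes.

A *solution* is a field $z\in L^\infty(Y;Z_0\cup Z_1)$ of mean $\bar z$ with two properties: $\mathsf G(z-\bar z)=\nabla w$ for some $w\in H^1_0(Y)$, and $\mathsf F(z-\bar z)$, extended by zero, is divergence-free in $H$.

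Extend a solution periodically in $H$, and as a constant along $H^\perp$. By (4), $\chi=\theta$ and $E=\lambda+\nabla w$ form a periodic $K$-design. The component of the flux along $H^\perp$ does not contribute to its divergence. The covariances are $X_j=t_j^{-1}\int_Yp_j\otimes p_j$.

**Lemma 3.2.** *Let $z=sz^++(1-s)z^-$, where $0<s<1$ and $q(z^+-z^-)=0$, and let $\varepsilon>0$. There is a perturbation $\zeta$ such that $z+\zeta$ stays within $\varepsilon$ of the segment $[z^-,z^+]$. Moreover, $z+\zeta$ equals constants within $\varepsilon$ of $z^+$ and $z^-$ on disjoint open sets of measure at least $(1-\varepsilon)s$ and $(1-\varepsilon)(1-s)$, respectively.*

*Proof.* We first show that null vectors outside the hyperplane $\{v:c\cdot\mathsf Gv=0\}$ are dense in the null cone of $q$. Since $q$ is indefinite, null vectors outside its radical are dense in the cone. Near each of them the cone is a smooth hypersurface. If an open piece of that hypersurface lay in a hyperplane, $q$ would vanish on the hyperplane and would have rank at most 2.

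We may therefore replace $z^+-z^-$ by a nearby null vector $v$ for which $a=\mathsf Gv$ satisfies $a\cdot c\ne0$. Choose a linear right inverse $\Gamma$ of $\mathsf G$ with $\Gamma a=v$, and put $M=\mathsf F\Gamma$. Then $a\cdot Ma=q(v)=0$. For $\psi\in C^\infty_c(Y)$, set

$$\zeta=\Gamma\nabla\partial_c\psi-\operatorname{div}(M\nabla\psi)\,z_* .$$

This field has mean zero. Also $\mathsf G\zeta=\nabla\partial_c\psi$, and $\mathsf F\zeta=M\nabla\partial_c\psi-\operatorname{div}(M\nabla\psi)\,c$ is divergence-free. So $\zeta$ is a perturbation.

Let $f$ be smooth and periodic, with $-s\le f''\le1-s$, such that $f''$ equals $1-s$ and $-s$ on fractions of the period close to $s$ and $1-s$. Let $0\le\eta\le1$ be a cutoff equal to 1 on most of $Y$. Take $\psi=\eta\,\ell^{-2}f(\ell\,a\cdot x)/(a\cdot c)$. Then

$$\zeta=\eta f''(\ell\,a\cdot x)\,v+O(1/\ell),$$

with no error term in the interior of $\{\eta=1\}$. Take $\ell$ large. ∎

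After exchanging the phases if necessary, we may assume $K_1\ne\{0\}$. For $0<\theta<1$, write $z=(\theta,(1-\theta)y_0,\theta y_1)$, and put

$$h(y_0,y_1)=q\big((1,0,y_1)-(0,y_0,0)\big).$$

In each variable $y_j$, the function $h$ is quadratic with positive definite leading part $y_j\cdot L_jy_j$. Also $h(0,0)=d\cdot b<0$. Fix $r_0>0$ so that $h(y_0,0)\le0$ implies $|y_0|<r_0$, and let

$$U=\{z:\ 0<\theta<1,\ h(y_0,y_1)<0,\ |y_0|<r_0\}.$$

This open set contains $\bar z$, and both $y_0$ and $y_1$ are bounded on it. Hence $U$ is bounded, and the points of $\overline U$ with $\theta\in\{0,1\}$ belong to $Z_0\cup Z_1$. Put $C_0=2(\operatorname{diam}U)^2$.

**Lemma 3.3.** *Let $z\in U$ and $0\ne k\in K_1$. There is a probability measure $\nu$ with barycenter $z$, supported on the point $(0,y_0,0)$ and the line $(1,0,y_1+\mathbb Rk)$, with the following properties.*

*(a) $\int|z'-z|^2\,d\nu(z')\le C_0\,\theta(1-\theta)$.*

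*(b) For each continuous vector-valued $\Phi$ and each $\varepsilon>0$, there is a perturbation $\zeta$ such that $z+\zeta\in U$ everywhere and $|\int_Y\Phi(z+\zeta)-\int\Phi\,d\nu|<\varepsilon$.*

*For $z=\bar z$ and $0\neq k\in K_0$, the same holds with the phases exchanged.*

*Proof.* The equation $h(y_0,y_1+sk)=0$ has roots $s_-<0<s_+$. Put $A=(0,y_0,0)$ and $B_\pm=(1,0,y_1+s_\pm k)$. Then $q(B_\pm-A)=0$, and the relative interior of the triangle $AB_+B_-$ lies in $U$. We have

$$z=(1-\theta)A+\theta_+B_++\theta_-B_-,\qquad\theta_\pm>0,\quad\theta_++\theta_-=\theta .$$

Let $A'=(1-\theta_-)A+\theta_-B_-$ and $B'=(1-\theta_-)B_++\theta_-B_-$. The point $z$ lies on $[A',B']$, which is parallel to $B_+-A$. Split $z$ into $A'$ and $B'$, and then split $A'$ into $A$ and $B_-$. Both splittings are along null directions, and they give

$$\nu=(1-\theta)\delta_A+\frac{\theta_+}{1-\theta_-}\delta_{B'}+\frac{(1-\theta)\theta_-}{1-\theta_-}\delta_{B_-}.$$

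The variance of an atomic measure $\sum\nu_i\delta_{z_i}$ is $\sum_{i<l}\nu_i\nu_l|z_i-z_l|^2$. The pairs involving $A$ contribute at most $\theta(1-\theta)(\operatorname{diam}U)^2$. The remaining pair contributes $\theta_+\theta_-(1-\theta)|B_+-B_-|^2$. This proves (a).

For (b), contract the figure slightly towards $z$, so that both segments lie in $U$. Apply Lemma 3.2 to the first segment. Fill most of the open set where the resulting field is a constant near $A'$ with finitely many disjoint cubes. In these cubes apply Lemma 3.2 to the second segment, translated to that constant. Since $U$ is open and bounded, (b) follows when all the errors are small enough.

For $z=\bar z$ and $k\in K_0$, use the triangle with vertices $(1,0,0)$ and $(0,s_\pm k,0)$, where $h(s_\pm k,0)=0$. Its relative interior lies in $U$ by the choice of $r_0$. ∎

For a field $z$, write $\Delta(z)=\int_Y\theta(1-\theta)$.

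**Lemma 3.4.** *Suppose that $z-\bar z$ is a perturbation and that $z$ takes values in $U$. Then there is a solution $z_\infty$, with values in $\overline U$, such that $\|z_\infty-z\|_{L^2}^2\le8C_0\Delta(z)$.*

*Proof.* Let $z^0$ belong to the compact set $z(\overline Y)$. Lemma 3.3 gives a perturbation $\zeta^0$ with

$$z^0+\zeta^0\in U,\qquad\Delta(z^0+\zeta^0)<\tfrac14\Delta(z^0),\qquad\|\zeta^0\|_{L^2}^2<2C_0\Delta(z^0).$$

These relations persist when the constant $z^0$ is replaced by any field uniformly close to it. By compactness and uniform continuity, we can divide $Y$ into equal subcubes on each of which $z$ is that close to one such $z^0$. Adding the corresponding rescaled perturbations produces a field $z_1$ with values in $U$ such that

$$\Delta(z_1)\le\tfrac14\Delta(z),\qquad\|z_1-z\|^2_{L^2}\le2C_0\Delta(z).$$

Iterate. The increments satisfy $\|z_{n+1}-z_n\|_{L^2}\le2^{-n}(2C_0\Delta(z))^{1/2}$, so $z_n$ converges in $L^2$, and the stated estimate holds. The limit keeps the mean and the differential constraints. It takes values in $\overline U$ and has $\Delta=0$, so it is a solution. ∎

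*Proof of Proposition 3.1.* Let $\mathcal F$ be the closed convex set of pairs that satisfy (1) and have ranges contained in $K_0,K_1$. Let $\mathcal M\subset\mathcal F$ be the set of covariance pairs of solutions.

Every bounded open subset of $H$ is, up to a null set, a disjoint union of countably many homothetic copies of $Y$. Cut $Y$ into two boxes, and fill each with rescaled copies of one solution. The result is again a solution. Hence $\mathcal M$ is convex.

Let $0\ne k\in K_j$. Apply Lemma 3.3 at $\bar z$ with $\Phi=(\theta(1-\theta),\,p_0\otimes p_0,\,p_1\otimes p_1)$, and then apply Lemma 3.4. As $\varepsilon\to0$, we find in $\overline{\mathcal M}$ a pair with $X_{1-j}=0$ and $X_j$ a multiple of $k\otimes k$. By (1), the multiple is $\sigma/(t_j\,k\cdot L_jk)$. By the spectral theorem, every element of $\mathcal F$ is a convex combination of such pairs. Thus $\overline{\mathcal M}=\mathcal F$.

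A convex set and its closure have the same relative interior [17, Theorem 6.3]. Pairs with ranges exactly $K_0,K_1$ lie in the relative interior of $\mathcal F$, so they belong to $\mathcal M$. If $H=\mathbb R^N$, we fill the given domain with rescaled copies of the solution obtained. ∎

## 4. Rigidity of ergodic designs

We use the usual calculus of stationary fields [12, Chapter 7]. Translations act as a strongly continuous unitary group on the $L^2$ space of the underlying probability space. Let $\Pi$ be its spectral resolution. By ergodicity, $\Pi(\{0\})$ is the expectation.

The curl-free field $e=E-\lambda$ has mean zero, so it can be written as

$$e=\int\frac{i\xi}{|\xi|}\,d\Pi(\xi)\,\phi$$

for a scalar $\phi$ of mean zero. Let $\mu$ be the spectral measure of $\phi$, a finite measure on $\mathbb R^N\setminus\{0\}$. For a constant vector $v$ and a constant matrix $M$,

$$v\cdot e=0\iff v\cdot\xi=0\ \ \mu\text{-a.e.},\qquad\qquad\operatorname{div}(Me)=0\iff\xi\cdot M\xi=0\ \ \mu\text{-a.e.}$$

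**Lemma 4.1.** *Suppose that $\chi=t+v\cdot e$ and that $\chi e-Te$ is constant, for some vector $v$ and some matrix $T$. Let $R$ be a symmetric matrix. If $\xi\cdot R\xi=0$ $\mu$-a.e., then $T\xi\cdot R\xi=0$ $\mu$-a.e.*

*Proof.* Put $\mathcal L=\operatorname{div}R\nabla$. For a bounded Borel function $\alpha$ with compact support in $\mathbb R^N\setminus\{0\}$, let

$$f_\alpha=\int\alpha(\xi)|\xi|^{-1}\,d\Pi(\xi)\,\phi .$$

All derivatives of $f_\alpha$ belong to $L^2$, and $\mathcal Lf_\alpha=0$. For two such functions $\alpha,\beta$, we therefore have the null-form identity

$$2\,\nabla f_\alpha\cdot R\nabla\overline{f_\beta}=\mathcal L\big(f_\alpha\overline{f_\beta}\big)\qquad\text{in }L^1 .$$

Since $\chi=t+v\cdot e$, we also have $\mathcal L\chi=0$. A spatial mollification $\chi^\varepsilon$ of $\chi$ has bounded derivatives and satisfies $\mathcal L\chi^\varepsilon=0$. Multiply the identity by $\chi^\varepsilon$, take expectations, and integrate by parts twice. As $\chi^\varepsilon\to\chi$ boundedly in probability, we get

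$$\big\langle\chi\,\nabla f_\alpha\cdot R\nabla\overline{f_\beta}\big\rangle=0 .$$

Let $\alpha$ be the indicator of $\{1/n\le|\xi|\le n\}$, and let $n\to\infty$. Then $\nabla f_\alpha\to e$ in $L^2$. Since $\nabla f_\beta$ has mean zero,

$$0=\big\langle\chi e\cdot R\nabla\overline{f_\beta}\big\rangle=\big\langle Te\cdot R\nabla\overline{f_\beta}\big\rangle=\int\overline{\beta(\xi)}\;\frac{T\xi\cdot R\xi}{|\xi|^2}\,d\mu(\xi).$$

The function $\beta$ is arbitrary, so the claim follows. ∎

**Proposition 4.2.** *Let $K_0\cap K_1=\{0\}$ and $d\notin K_0+K_1$, with no assumption on $\sigma$. In every ergodic $K$-design, $E=\lambda_j$ in phase $j$, and $\chi$ depends only on $d\cdot x$. In particular, $\sigma=0$.*

*Proof.* We have $H=K_0\oplus K_1\oplus\mathbb Rd$. By (4), the components of $e$ in this decomposition are $p_0$, $p_1$ and $(\chi-t)d$. So $\chi-t$ is a linear function of $e$, and $\mu$ is concentrated on $H$. Define $M$ and $T$ to be zero on $H^\perp$, and on $H$ by

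$$M(\xi_0+\xi_1+ad)=L_0\xi_0+L_1\xi_1+ab,\qquad T(\xi_0+\xi_1+ad)=\xi_1+(1-t)\,ad,$$

where $\xi_j\in K_j$ and $a\in\mathbb R$. Then $V-\rho=Me$, and

$$\chi e=(1-t)\chi d+p_1=Te+t(1-t)d .$$

Let $\mathcal R$ be the finite-dimensional space of quadratic forms that vanish $\mu$-a.e. It contains $r(\xi)=\xi\cdot M\xi$, because $\operatorname{div}V=0$. By Lemma 4.1, $\mathcal R$ is invariant under the generator of the linear flow $r'\mapsto r'\circ\exp(sT)$. It is therefore invariant under the flow itself. Consequently, for $\mu$-a.e. $\xi=\xi_0+\xi_1+ad$,

$$r\big(\xi_0+\exp(s)\,\xi_1+\exp((1-t)s)\,ad\big)=0\qquad\text{for all }s\in\mathbb R .$$

Letting $s\to-\infty$ gives $\xi_0\cdot L_0\xi_0=0$. Dividing by $\exp(2s)$ and letting $s\to+\infty$ gives $\xi_1\cdot L_1\xi_1=0$. Hence $\xi_0=\xi_1=0$, and $\mu$ is concentrated on $\mathbb Rd$.

It follows that $e$ is parallel to $d$ and invariant under translations orthogonal to $d$. Thus $p_0=p_1=0$, and $\chi$ has the same invariance. Finally, (1) gives $\sigma=0$. ∎

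One configuration that is not skew is needed for Theorem 1.3.

**Lemma 4.3.** *If $K_0=\{0\}$ and $K_1=\mathbb Rd$, there is no ergodic $K$-design.*

*Proof.* Suppose there is one. Write $E=\lambda_0+fd$. The scalar $f$ vanishes in phase 0, has mean $t$, and is invariant under translations orthogonal to $d$. Put $c=(L_1-L_0)\lambda_0=b-L_1d$. Then

$$V=L_0\lambda_0+\chi c+fL_1d,\qquad d\cdot c=d\cdot b-d\cdot L_1d<0 .$$

With $\kappa=(d\cdot L_1d)/(d\cdot c)\neq 0$, the vector $L_1d-\kappa c$ is orthogonal to $d$. So $\operatorname{div}V=0$ says that $g=\chi+\kappa f$ is invariant under translations along $c$.

Bounded functions of $f$ have spectrum in $\mathbb Rd$, and bounded functions of $g$ have spectrum in $c^\perp$. These sets meet only at the origin, so $f$ and $g$ are independent.

On the event $\{f\ne0\}$, which has positive probability, $g=1+\kappa f$. Conditioning on this event preserves the independence and the law of $g$, and it makes $g$ a function of $f$. So $g$ is constant. It follows that $f$ is constant in phase 1. Then $X_0=X_1=0$, which contradicts (1) because $\sigma>0$. ∎

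## 5. Obstructions in a bounded domain

For a $K$-design in $\Omega$, put $w=u-\lambda\cdot x\in H_0^1(\Omega)$. Note that $w\ne0$, since otherwise $d=0$ and $\sigma=0$.

**Proposition 5.1.** *If (i) fails, no domain carries a $K$-design. If (ii) or (iii) fails, some rectangular box carries none.*

*Proof.* If (i) fails, then (4) gives $\partial_vw=0$ for some $v\ne0$. Hence $w=0$, which is impossible. From now on we assume (i).

*Suppose that (ii) fails.* By Lemma 2.1, $S$ is the graph of a matrix $M$, and so $\operatorname{div}(M\nabla w)=0$. The symmetric part of $M$ is nonzero, because $d\cdot Md=d\cdot b<0$. Choose coordinates in which this symmetric part is $\operatorname{diag}(\mu_1,\dots,\mu_N)$. For almost every choice of lengths $l_1,\dots,l_N$,

$$\sum_i\mu_in_i^2\,l_i^{-2}\ne0\qquad\text{for all positive integers }n_1,\dots,n_N .$$

In the box $\prod(0,l_i)$, test the equation with $\prod\sin(\pi n_ix_i/l_i)$. All the sine coefficients of $w$ vanish, so $w=0$.

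*Suppose that (ii) holds and (iii) fails.* Then $N=2$ and $\dim S=3$. After a rotation,

$$S=\{(a,\,Ma+se_1):a\in\mathbb R^2,\ s\in\mathbb R\}$$

for some matrix $M$. The form $q=a\cdot Ma+sa_1$ is degenerate exactly when $M_{22}=0$. In that case $q=a_1\beta$, where

$$\beta=s+M_{11}a_1+(M_{12}+M_{21})a_2 .$$

Evaluate $\beta$ at $(\nabla w,V-\rho)$. A direct computation gives $\operatorname{div}V=\partial_1\beta$. On the unit square, $\beta$ therefore depends only on $x_2$.

Since $q>0$ on $\hat K_j\setminus\{0\}$, the linear form $\beta$ is injective on the line $\hat K_j$. So, within each phase, $\beta$ determines $\nabla w$. For almost every $x_2$, it follows that $\nabla w(\cdot,x_2)$ takes at most two values.

Let $\bar w(x_2)$ be the horizontal mean of $w$, and put $I(x_2)=\int_0^1(w-\bar w)^2\,dx_1$. This function is absolutely continuous, $I(0)=0$, and

$$I'=2\int_0^1(w-\bar w)\,\partial_2w\,dx_1 .$$

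If $\partial_1w(\cdot,x_2)$ is constant, then $w(\cdot,x_2)=0$, and $I'(x_2)=0$. Otherwise $\partial_2w$ is an affine function of $\partial_1w$ on that line. Since $\int(w-\bar w)\,dx_1$ and $\int(w-\bar w)\,\partial_1w\,dx_1$ both vanish, again $I'(x_2)=0$. Thus $I\equiv0$, and $w=0$. ∎

**Proposition 5.2.** *If $K_0=\{0\}$ and $K_1\ne\mathbb R^N$, no domain carries a $K$-design.*

*Proof.* By Proposition 5.1, we may assume $\mathbb R^N=K_1\oplus\mathbb Rd$. Then $S$ is the graph of a matrix $M$, and (4) gives $\chi=t+\partial_vw$ for some vector $v$. With $\mathcal L=\operatorname{div}M\nabla$, we have, in the sense of distributions in $\Omega$,

$$\mathcal Lw=0,\qquad\mathcal L\chi_0=0,\qquad\mathcal L(w^2)=2\,\nabla w\cdot M\nabla w .$$

Let $\delta$ be the distance to $\partial\Omega$. Take cutoffs $\eta_\varepsilon\in C_c^\infty(\Omega)$ equal to 1 on $\{\delta>\varepsilon\}$, with $|\nabla^i\eta_\varepsilon|\le C\varepsilon^{-i}$ for $i\le2$. Both $\eta_\varepsilon w^2$ and $\mathcal L(\eta_\varepsilon w^2)$ are integrable and compactly supported. By mollification,

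$$\int_\Omega\chi_0\,\mathcal L(\eta_\varepsilon w^2)\,dx=0 .$$

The terms in which derivatives fall on $\eta_\varepsilon$ are bounded by

$$C\int_{\{\delta\le\varepsilon\}}\big(|\nabla w|^2+w^2/\delta^2\big)\,dx .$$

This tends to zero, by Hardy's inequality for $H^1_0$ of a Lipschitz domain. Hence $\int\chi_0\,\nabla w\cdot M\nabla w=0$. But $\nabla w=-td$ in phase 0, so this integral equals $t^2(1-t)|\Omega|\,d\cdot b<0$. ∎

## 6. When the lower bound is attained

In Theorems 1.1–1.3, the designs attaining $LB$ are exactly the $K$-designs, by Section 2. Feasible pairs with ranges exactly $K_0,K_1$ exist: take a suitable common multiple of the two orthogonal projections.

*Proof of Theorem 1.1.* Sufficiency follows from Lemma 2.1(a) and Proposition 3.1. Necessity is Proposition 5.1.

For the last assertion, (i) holds for almost every $d$ if $\dim(K_0+K_1)\ge N-1$, and for no $d$ otherwise. If $m=N$, the states with $\lambda_j\in K_j$ for both $j$ form a null set. Condition (iii) holds almost everywhere by Lemma 2.1(b). ∎

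*Proof of Theorem 1.2.* Part (a) is Proposition 4.2.

Under either hypothesis of (b) we have $m\ge2$, so (F2) holds outside a proper algebraic set. If $0\ne k\in K_0\cap K_1$, then $S$ contains $(0,c)$ with $c=(L_1-L_0)k\ne0$. So (F1) holds whenever $c\cdot d\ne0$. If $K_0+K_1=\mathbb R^N$, then (i) holds, and (ii) holds outside a proper subspace of pairs $(d,b)$. There (F1) holds by Lemma 2.1(a). In both cases Proposition 3.1 applies.

If neither hypothesis of (b) holds, then (a) applies for almost every $d$. ∎

*Proof of Theorem 1.3.* Suppose that $d\in K_1$ and $\dim K_1\ge2$. Then $S$ contains $(0,b-L_1d)$, and $d\cdot(b-L_1d)<0$, so (F1) holds. Condition (F2) holds because $q|_S$ has two positive directions and a negative one. Proposition 3.1 gives a periodic $K$-design. If $K_1=\mathbb R^N$, that is, if $Q_1=\bar\gamma L_1$, it also gives a $K$-design in every domain.

The negative part of (a) is Proposition 5.2. The negative part of (b) is Proposition 4.2 when $d\notin K_1$, and Lemma 4.3 when $K_1=\mathbb Rd$. ∎

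*Proof of Theorem 1.4.* A design with covariances $X_0,X_1$ is a $K$-design for their ranges. Part (a) follows from Proposition 4.2. Part (b) follows from Lemma 2.1(a) and Propositions 3.1 and 5.1. Conditions (i)–(iii) hold when $K_0=K_1=\mathbb R^N$. ∎

## 7. Final remarks

Let $L_0,L_1$ be positive definite, and let $u_0=\lambda\cdot x$ with $\lambda\ne0$. Since

$$b=(L_1-L_0)\lambda+(t_0L_1+t_1L_0)\,d,$$

the fluxes $\rho$ with $\sigma\ge0$ form a solid ellipsoid, on which $LB$ is a polynomial. In its interior, Theorem 1.4(b) realizes a dense subset of the feasible set (1). Therefore

$$\inf(\mathcal P)=|\Omega|\min_\rho LB(t,\lambda,\rho).$$

So $(\mathcal P)$ has a classical solution exactly when $LB$ is attained in $\Omega$ at some minimizing $\rho$. For minimizers with $\sigma>0$, this is the question addressed by Theorems 1.1 and 1.3. For minimizers with $\sigma=0$, attainment forces $\nabla w$ to be parallel to $d$, hence $w=0$ and $d=0$. Conversely, if $d=0$, layers parallel to $b$ attain the bound.

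As an example, take $N=2$, $t=\tfrac12$, $u_0=x_2$, and, for $\varepsilon\geq0$,

$$L_0=I,\qquad L_1=2I,\qquad Q_0=\operatorname{diag}\big(1+\varepsilon,\tfrac75\big),\qquad Q_1=\operatorname{diag}(3,2).$$

Here $\bar\gamma=1$. In terms of $d=(d_1,d_2)$,

$$LB=\tfrac32+\tfrac14d_2+\tfrac15\big(1-\tfrac12d_2\big)^2+\tfrac{1+\varepsilon}{8}\,d_1^2 .$$

The unique minimizer is $d=-\tfrac12e_2$. There $b=\tfrac14e_2$, $\sigma=\tfrac1{32}$, and $LB=\tfrac{27}{16}$.

If $\varepsilon>0$, then $m=1$, and $(\mathcal P)$ has no solution in any domain. If $\varepsilon=0$, then $K_0=\mathbb Re_1$, $K_1=\mathbb Re_2$, and (i)–(iii) hold. The infimum is the same, but now $(\mathcal P)$ has a solution in every domain. By Proposition 5.2, applied with each $K_j$ in turn replaced by $\{0\}$, no solution has a uniform field in either phase.

Two matters remain undecided when both kernels are nontrivial. First, we have not classified ergodic designs at the exceptional states that are covered neither by Theorem 1.2(a) nor by Proposition 3.1. Second, when (i) holds but (ii) or (iii) fails, we have not excluded attainment in some special domain. Boundary data that are not affine are not treated here.
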